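# Tight High-Noise Exponents for the Feedback Capacity of Multidimensional $(d,\infty)$-RLL Input-Constrained Symmetric Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study binary-input memoryless symmetric channels whose inputs form a $D$-dimensional array, written in raster order and obeying the $(d,\infty)$-runlength limited (RLL) constraint along every axis. For all $d,D\ge1$, we determine how far the capacities with and without feedback lie below the mutual information of a Bernoulli$(\frac1{d+1})$ input. The estimates hold up to factors depending only on $d$ and $D$, and are informative at high noise.

For $d=1$, the relative loss is of order $s^{2/(D+2)}$ without feedback and $s^{2/(D+1)}$ with it, where $s$ is comparable to the unconstrained capacity. In this sense, feedback is worth exactly one dimension. For $d\ge2$, it is worth one dimension on the erasure channel, and half a dimension on the binary symmetric and Gaussian channels. On the erasure channel, no writing order improves the feedback exponent, even one adapted to the outputs.

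It follows that the equality of the feedback and non-causal erasure capacities, known for $d=D=1$, fails for $d=1$ and every $D\ge2$ at high erasure probabilities. In the plane, we show that equality returns, at every erasure probability, when the alphabet has at least three symbols and only one of them is constrained.

## I. Introduction

Noiseless feedback leaves the capacity of a memoryless channel unchanged [1]. This can fail when the inputs are constrained, as they are in recording systems. A standard example is the $(d,\infty)$-RLL constraint, under which every $1$ is followed by at least $d$ $0$s.

Much is known for sequences. Sabag, Permuter and Kashyap found the feedback capacity for $d=1$ on the binary erasure channel (BEC) [2] and on binary-output channels [3]. On the BEC it equals the *non-causal capacity*, for which the encoder learns of each erasure just before transmitting. Peled, Sabag and Permuter proved the same equality for the $(0,k)$-RLL constraint, and showed that it can fail for the $(2,\infty)$ constraint [4]. Rameshwar and Kashyap [5] bounded the feedback capacity of the BEC for all $d$, and obtained equality for $d=2$ at small erasure probabilities; see also [6]. Their input process holds the receiver's conditional probability of a $1$ at a prescribed value, at most $\frac1{d+1}$, except just after a received $1$. Without feedback, there are low-noise expansions [7], [8] and dual upper bounds [9].

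Much less is known for arrays, where feedback corresponds to reading each site after writing it. Even the noiseless capacity of the planar $(1,\infty)$ constraint has no known closed form [10], [11], and noisy information rates have mainly been studied numerically [12]. We know of no earlier result on the feedback capacity for $D\ge2$.

In this paper we determine the order of the gain from feedback at high noise, for every $d$, every dimension and every symmetric channel. The mechanism is geometric. At high noise the encoder wants as many $1$s as the constraint allows. However, the densest arrays are periodic and carry no information, so the array must be cut into cells with independent phases. Cells of side $\ell$ waste a fraction of about $1/\ell$ of the sites on walls. Without feedback, the $\ell^D$ sites of a cell repeat the same information. With feedback, the encoder can change a phase as the receiver learns it, and pays only for a cross-section of $\ell^{D-1}$ sites. We prove that no scheme improves on these tradeoffs by more than a constant factor.

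Our lower bounds use random partitions of the type in [13], together with the reflection of a posterior at a boundary, an idea from singular stochastic control [14]. Our upper bounds follow the martingale formed by the posterior of one site. We also obtain exact results by extending the prescribed-probability method of [5] to arrays and graphs. The planar version uses a unilateral field in the spirit of Pickard [15].

## II. Notation and Preliminaries

### A. Notation

We write $[n]=\{1,\dots,n\}$ and $[a:b]=\{a,\dots,b\}$. Logarithms are to the base $2$, and $h_b$ is the binary entropy function. The notation $f\lesssim g$ means $f\le Kg$ for a constant $K$ depending only on $d$ and $D$, and $f\asymp g$ means $f\lesssim g\lesssim f$. Angle brackets $\langle\cdot\rangle$ denote an average over sites. We set

$$p=\frac1{d+1},\qquad \gamma=\begin{cases}2,&d=1,\\1,&d\ge2.\end{cases}$$

### B. Problem Definition

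A binary-input memoryless symmetric (BMS) channel is equivalent to a mixture of binary symmetric channels [16, Ch. 4]. We therefore take the output to be $Y=(A,Z)$, where $A\in[0,1]$ is independent of the input $X\in\{0,1\}$, and

$$P(Z=z\mid A,X)=\tfrac12(1+Az\xi),\qquad z=\pm1,\quad \xi=2X-1.$$

Define

$$s=E[A^2],\qquad G(r)=E\Big[\frac{A^2}{A+r}\Big]\quad(r>0).$$

We assume $s>0$. The BEC with erasure probability $\epsilon$ has $A\in\{0,1\}$ and $s=1-\epsilon$. The binary symmetric channel (BSC) has $A=\sqrt s$. A Bernoulli$(x)$ input has mutual information

$$I(x)=E\Big[h_b\Big(\frac{1+A(2x-1)}2\Big)-h_b\Big(\frac{1+A}2\Big)\Big],$$

and $I(p)\asymp I(1/2)\asymp s$.

The inputs are indexed by the box $[n]^D$, and every axis-parallel line must obey the $(d,\infty)$-RLL constraint. Unless stated otherwise, sites are written in *raster*, or lexicographic, order. A *layer* is the set of sites with a given first coordinate.

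A *strategy* consists of a random seed $S$, independent of the noise, and maps that produce each $X_v$ from $S$ and the earlier outputs, always respecting the constraint. Without feedback, the maps use only $S$. Let $\mathcal F_v$ denote the outputs preceding $v$, and put $\delta_v=P(X_v=1\mid\mathcal F_v)$. By the chain rule, the rate of the strategy is

$$R:=n^{-D}I\big(S;(Y_v)_v\big)=\langle E\,I(\delta_v)\rangle .$$

The capacities $C^{\rm fb}$ and $C$ are the limits, as $n\to\infty$, of the best rates with and without feedback.

These limits exist and equal the operational capacities. Copies of a box separated by $d$ hyperplanes of $0$s are independent uses of a channel with input $S$, so $R\,(n/(n+d))^D$ is achievable. Fano's inequality gives the converse. By padding with $0$s, we may assume that $d+1$ divides $n$.

For erasure channels, $C^{\rm nc}$ is defined in the same way, with $X_v$ also allowed to depend on whether $v$ will be erased, as in [2], [4], [5].

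### C. A Quadratic Measure of Loss

For any strategy, define

$$\eta=p-\langle E\delta_v\rangle\ \ge0,\qquad \Lambda=(1-2p)\eta+\langle E(\delta_v-p)^2\rangle .$$

Dense arrays are nearly periodic, and we need notation for this. If $d\ge2$, put $b=d+1$ and $X_v^*=X_v$. If $d=1$, put $b=1$, and let $X_v^*$ be $X_v$ or $1-X_v$ according as $v_1+\dots+v_D$ is even or odd.

**Lemma II.1.** *Every strategy satisfies:*

1. $I(p)-R\asymp s\Lambda$;
2. $\eta\lesssim\Lambda^{1/\gamma}$;
3. $\langle P(X^*_v\ne X^*_{v+bz})\rangle\lesssim\|z\|_1\eta+o(1)$ *as $n\to\infty$, for each fixed $z\in\mathbb Z^D$.*

*Proof.* Write $I(p)-I(x)=I'(p)(p-x)+B(x)$. Here

$$I'(p)=E\Big[A\log\frac{1+A(1-2p)}{1-A(1-2p)}\Big]\asymp s(1-2p).$$

The remainder $B(x)$ is the expected relative entropy between two Bernoulli laws. Their parameters differ by $A|x-p|$, and the second lies in $[p,\frac12]$. Pinsker's inequality and the $\chi^2$ bound give $B(x)\asymp s(x-p)^2$. This proves part 1.

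Part 2 follows from $1-2p\ge\frac13$ when $d\ge2$, and from Jensen's inequality when $d=1$.

For part 3, call $d+1$ consecutive sites on a line a *window*. A window contains at most one $1$. Hence the expected fraction of all-zero windows in each direction is $(d+1)\eta+o(1)$. Let $e_i$ be a unit coordinate vector. If $X_v^*\ne X^*_{v+be_i}$, then the window in direction $i$ starting at $v$ or at $v+e_i$ is all zero. Sum this bound along a path of $\|z\|_1$ steps. ∎

We also need the effect of one output on a posterior.

**Lemma II.2.** *Let a binary variable $U$ and side information $\mathcal H$ be generated before $Y_v=(A,Z)$, and put $\mu=E[\xi_v\mid\mathcal H]$. Observing $Y_v$ changes $P(U=1\mid\mathcal H)$ by*

$$\Delta=\operatorname{Cov}(U,\xi_v\mid\mathcal H)\,\frac{AZ}{1+AZ\mu}. \tag{1}$$

*Moreover, $E[|\Delta|\mid\mathcal H,A]\le A$ and $E[\Delta^2\mid\mathcal H,A]\le A^2$.*

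*Proof.* The new posterior is $E[U(1+Az\xi_v)\mid\mathcal H]/(1+Az\mu)$, evaluated at the observed $A$ and $z=Z$. This gives (1). Since $Z=z$ has conditional probability $(1+Az\mu)/2$, the two moments are $A|\operatorname{Cov}|$ and $A^2\operatorname{Cov}^2/(1-A^2\mu^2)$. Finally, $\operatorname{Cov}^2\le1-\mu^2$, and $\Delta=0$ if $|\mu|=1$. ∎

## III. Main Results

Our main theorem is stated in terms of a number $\lambda\in(0,1]$. For $d=1$, let $\lambda=s^{2/(D+1)}$. For $d\ge2$, let $\lambda$ be the root of

$$\lambda^D=G(\sqrt\lambda). \tag{2}$$

The root exists and is unique, since the left side increases from $0$ to $1$, while the right side is positive and decreases to at most $\frac12$.

**Theorem III.1.** *For all $d,D\ge1$ and every BMS channel with $s>0$, with the array written in raster order,*

$$I(p)-C\asymp s\cdot s^{\gamma/(D+\gamma)},\qquad I(p)-C^{\rm fb}\asymp s\cdot\lambda .$$

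*Remark.* The constants do not depend on the channel, but we do not determine them. For $D=1$ on the BEC, the feedback gap is of order $s^2$, in agreement with the formula of [2] and the lower bound of [5].

The input processes are constructed in Section IV, and the theorem is proved in Section V. It has the following consequences, proved in Appendix B.

**Corollary III.1.** *Assume raster order.*

1. *The relative losses $1-C/I(p)$ and $1-C^{\rm fb}/I(p)$ are of order $s^\alpha$, with $\alpha$ as follows.*

| | No feedback, any BMS channel | Feedback, BEC | Feedback, BSC or binary-input Gaussian |
|---|---|---|---|
| $d=1$ | $\frac2{D+2}$ | $\frac2{D+1}$ | $\frac2{D+1}$ |
| $d\ge2$ | $\frac1{D+1}$ | $\frac1D$ | $\frac1{D+1/2}$ |

2. *There is an $s_0(d,D)>0$ such that $C<C^{\rm fb}$ for every BMS channel with $0<s<s_0$.*
3. *On the BEC with $d=1$ and $D\ge2$, we have $C<C^{\rm fb}<C^{\rm nc}$ for all $\epsilon<1$ close enough to $1$.*

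On the BEC, the feedback exponent does not come from the choice of raster order. The next result is proved in Appendix A.

**Proposition III.1.** *On the BEC, suppose that the next site to be written may be any function of the past outputs. For all large $n$, every such strategy satisfies*

$$I(p)-R\gtrsim s\cdot s^{\gamma/(D-1+\gamma)} .$$

Part 3 of the corollary raises the question of when the equality of [2] survives beyond one dimension. Consider the alphabet $[0:q-1]$, $q\ge2$, and forbid the symbol $1$ from appearing at two adjacent sites of a graph. We call this the *$q$-ary hard-core constraint*. For $q=2$ on the grid, it is the $(1,\infty)$-RLL constraint. Strategies and rates are defined as before.

**Theorem III.2.** *Impose the $q$-ary hard-core constraint.*

1. *On the planar grid in raster order, the $q$-ary erasure channel has $C^{\rm fb}=C^{\rm nc}$ for all $\epsilon$ if and only if $q\ge3$.*
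2. *Take any finite graph of maximum degree $k\ge1$ and any fixed writing order. If $q\ge2ek$, then for every $\epsilon$, the best feedback rate and the best non-causal rate on the $q$-ary erasure channel are equal.*
3. *Let a discrete memoryless channel have a capacity-achieving input with $P(X=1)=\delta\in(0,1)$, and put $a=\max_yP(X=1\mid Y=y)$. If $\delta(1-\delta)\le(1-a)(1-a-\delta)$, then on the planar grid in raster order, $C^{\rm fb}$ equals the unconstrained capacity.*

*Remark.* The common rate in parts 1 and 2 is given by recursion (8) below. Part 3 gives closed forms. For example, it covers the $16$-ary symmetric channel with symbol error probability in $[0.28,\frac{15}{16}]$.

Theorem III.2 is proved in Section VI.

## IV. Construction of the Input Process

The construction has an integer parameter $\ell\ge1$ and, with feedback, a radius $r\in[0,p/2]$.

### A. Construction of the Cells

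Give the points of $\mathbb Z^D$ independent uniform labels in $[0,1]$. The *centre* of $v$ is the point with the least label in $v+[-\ell:\ell]^D$. Sites with the same centre form a *cell*. A cell has at most $(2\ell+1)^D$ sites, of which at most $M=(2\ell+1)^{D-1}$ lie in any one layer.

Call $v$ a *wall site* if some site within distance $d$ of $v$ along an axis lies in another cell. Two sites share a centre when the least label in the union of their cubes lies in the intersection. Hence

$$\omega:=P(v\text{ is a wall site})\lesssim1/\ell .$$

The labels are part of the seed, so the receiver is not told where the walls are. This is essential for $d=1$.

### B. Phases and Resets

Each cell receives an independent uniform *phase* $\phi\in\mathbb Z_{d+1}$. Let $J_v$ be the indicator that $v_1+\dots+v_D\equiv\phi$, where $\phi$ is the current phase of the cell of $v$. Without feedback, we send $0$ at wall sites and $J_v$ elsewhere.

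With feedback, a cell may also *reset* before a layer. It then draws a fresh uniform phase, and its sites in the next $d$ layers are *blank* and carry $0$.

The constraint holds in both versions. Two $1$s within distance $d$ along an axis would lie in the same cell, with no reset between them. They would then have the same phase, although their coordinate sums differ by a number in $[d]$.

Resets are decided as follows. For each cell, the encoder tracks the posterior $\pi$ of its phase, given the labels, the resets so far and the outputs. Given the labels, different cells evolve independently. Let $\pi^\circ$ be the uniform law, and let $\rho=\|\pi-\pi^\circ\|_2$ just before a layer. If $\rho\le r$, nothing is done, and we put $\kappa=0$. Otherwise, put

$$\pi'=\pi^\circ+\frac r\rho(\pi-\pi^\circ),\qquad\kappa=\min\Big\{1,\frac{2(\rho-r)}p\Big\}.$$

The cell keeps its phase with probability $(1-\kappa)\pi'(\phi)/\pi(\phi)$, and resets otherwise. This is a valid probability. Indeed, every entry of $\pi'$ is at least $p/2$, so when $\kappa<1$ we have $\pi'-\pi\le\rho-r\le\kappa\pi'$ entrywise.

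Thus a reset has conditional probability $\kappa$. The posterior becomes $\pi^\circ$ if it occurs, and $\pi'$ if it does not. In every case, the layer begins with $\|\pi-\pi^\circ\|_2\le r$.

### C. The Loss of the Construction

We first show that the walls remain hidden.

**Lemma IV.1.** *For $d=1$, with or without resets, the probability $\beta_v=P(v\text{ is a wall site}\mid\mathcal F_v)$ satisfies $E\beta_v^2\lesssim\ell^{-2}+s\ell^{D-1}$.*

*Proof.* Let $Q$ be the law of the outputs before $v$, and let $Q_1$ be their law given that $v$ is a wall site. We bound the squared Hellinger distance $H^2(Q_1,Q)=\int(\sqrt{dQ_1}-\sqrt{dQ})^2$.

The wall event depends only on labels within sup-distance $\ell+1$ of $v$. Couple a conditioned and an unconditioned label field so that they agree elsewhere. Cells with centres farther than $3\ell+2$ from $v$ have the same sites and the same walls under both fields. The other cells cover the same set $T$ under both, and $|T|\lesssim\ell^D$. Given the labels, the outputs outside $T$ are independent of those in $T$, and have the same law under both fields.

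Compare the outputs in $T$ with i.i.d. pairs $(A,Z)$ in which $Z$ is a fair sign. Whatever the conditional input mean $\mu$, one step has Hellinger affinity

$$E\,\tfrac12\big(\sqrt{1+A\mu}+\sqrt{1-A\mu}\big)\ge1-s/2 .$$

By successive conditioning, either output law on $T$ has $H^2\le s|T|$ from this i.i.d. law. The triangle inequality and the joint convexity of $H^2$ give $H^2(Q_1,Q)\le4s|T|$.

Now $\beta_v=\omega g\le1$, where $g=dQ_1/dQ$. If $g\le4$, then $\beta_v^2\le16\omega^2$. Otherwise, $\beta_v^2\le\omega g\le4\omega(\sqrt g-1)^2$. Hence $E\beta_v^2\le16\omega^2+16\omega s|T|$. ∎

**Lemma IV.2.** *The construction satisfies*

$$\Lambda\lesssim\begin{cases}\ell^{-\gamma}+s\ell^D,&\text{without resets},\\ \ell^{-2}+s\ell^{D-1},&\text{with resets},\ d=1,\ r=0,\\ \ell^{-1}+r^2+\ell^{D-1}G(r),&\text{with resets},\ d\ge2,\ r>0.\end{cases}$$

*Proof.* Define $\beta_v$ as in Lemma IV.1, and let $\beta_v'=P(v\text{ is blank}\mid\mathcal F_v)$. Partition the lines in the first direction into windows. A window with no wall or blank site contains exactly one $1$. Therefore

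$$\eta\le\omega+\langle E\beta_v'\rangle. \tag{3}$$

Let $\pi_v$ be the tracked posterior just before $v$. We have $X_v=J_v$ except at wall and blank sites, so Jensen's inequality gives

$$E(\delta_v-p)^2\lesssim E\|\pi_v-\pi^\circ\|_2^2+E\beta_v^2+E\beta_v'^2 . \tag{4}$$

Between reset decisions, $\pi$ is a martingale, and only the outputs of its own cell move it. By Lemma II.2, the first term on the right of (4) is $\lesssim s\ell^D$ without resets, and $\lesssim r^2+sM$ with resets.

*No resets.* Here $\beta'_v=0$. Apply (3) and (4), using $E\beta_v^2\le\omega$ for $d\ge2$ and Lemma IV.1 for $d=1$. In the latter case, the coefficient of $\eta$ in $\Lambda$ is zero.

*Resets, $d=1$.* Each layer begins with $\pi=\pi^\circ$, so $E\kappa^2\lesssim E\rho^2\lesssim sM$. Consider the probability that the current layer of the cell is blank, given the labels, the earlier reset decisions and the outputs. It is a martingale that starts the layer at $\kappa$, and at most $M$ outputs move it before $v$. Lemma II.2 and Jensen's inequality give $E\beta_v'^2\lesssim sM$. Now apply (4) and Lemma IV.1.

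*Resets, $d\ge2$.* Consider the potential $\Phi(\pi)=(\|\pi-\pi^\circ\|_2^2+r^2)^{1/2}$. It is $1$-Lipschitz, and its Hessian has norm at most $1/r$. By Lemma II.2, one output of the cell raises its expectation by

$$\lesssim E\min\{A,A^2/r\}\le2G(r).$$

A reset decision with $\rho>r$ lowers it, whatever the outcome, by at least

$$\sqrt{\rho^2+r^2}-\sqrt2\,r\ge\frac{\rho-r}{\sqrt2}\gtrsim\kappa .$$

The potential starts at its minimum. Given the labels, the expected number of resets of a cell is therefore $\lesssim G(r)$ times its number of sites in the box. Each reset blanks at most $dM$ sites, so $\langle E\beta_v'\rangle\lesssim MG(r)$. Apply (3) and (4), using $\beta_v^2\le\beta_v$, $\beta_v'^2\le\beta_v'$ and $s\le2G(r)$. ∎

## V. Proof of Theorem III.1

Put $\lambda_0=s^{\gamma/(D+\gamma)}$. By Lemma II.1, we must show that the least attainable $\Lambda$ is of order $\lambda_0$ without feedback, and of order $\lambda$ with feedback.

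### A. Achievability

We apply Lemma IV.2. Without feedback, take $\ell=\lceil\lambda_0^{-1/\gamma}\rceil$, which gives $\Lambda\lesssim\lambda_0$.

With feedback, take $\ell=\lceil\lambda^{-1/\gamma}\rceil$. For $d=1$, take $r=0$. For $d\ge2$, take $r=\frac p2\sqrt\lambda$, so that $G(r)\le\frac2p\lambda^D$ by (2). In both cases $\Lambda\lesssim\lambda$.

### B. Converse without Feedback

In the converses, the channel and $\ell$ are fixed while $n\to\infty$. Discarding sites near the boundary changes averages by $o(1)$, and we omit such terms. We use the elementary bound

$$|\operatorname{Cov}(U,U')-\operatorname{Var}U|\le P(U\ne U') \tag{5}$$

for binary variables $U$ and $U'$.

Take $\ell=\lceil\lambda_0^{-1/\gamma}\rceil$. For a site $v$, define

$$T_v=\frac1{s\ell^D}\sum_{w\in v-b[\ell]^D}\pm A_wZ_w,$$

with the minus sign at the sites where $X_w^*$ is defined as $1-X_w$. All these sites precede $v$.

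The inputs are independent of the noise. Given the inputs, the mean of $T_v$ is therefore the average of the variables $2X_w^*-1$, and its variance is at most $1/(s\ell^D)\le1/\lambda_0$. Thus $\operatorname{Var}T_v\le2/\lambda_0$. Since $T_v$ is a function of $\mathcal F_v$,

$$\langle|\operatorname{Cov}(X_v^*,T_v)|\rangle=\langle|\operatorname{Cov}(\delta_v,T_v)|\rangle\le\sqrt{2\Lambda/\lambda_0}.$$

On the other hand, $\operatorname{Cov}(X_v^*,T_v)$ is twice the average over $w$ of $\operatorname{Cov}(X_v^*,X_w^*)$. Also, $\langle\operatorname{Var}X_v\rangle\ge p(1-p)-\sqrt\Lambda$. By (5) and Lemma II.1,

$$p(1-p)\lesssim\ell\eta+\sqrt{\Lambda/\lambda_0}\lesssim(\Lambda/\lambda_0)^{1/\gamma}+(\Lambda/\lambda_0)^{1/2}.$$

Hence $\Lambda\gtrsim\lambda_0$.

### C. Converse with Feedback

Suppose that $\Lambda\le\tau\lambda$ for arbitrarily large $n$. We derive a contradiction when $\tau$ is small in terms of $d$ and $D$. Put

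$$\ell=\lceil\lambda^{-1/\gamma}\rceil,\qquad r=\tau^{1/4}\sqrt\lambda\le p/8 .$$

For a site $u$, let $u'=u+be_1$. Follow the martingale $m_{u,w}=P(X_u=1\mid\mathcal F_w)$ as $w$ runs from $u$ to $u'$ in raster order. It starts at $\delta_u$. Define the convex function

$$f(x)=\begin{cases}\max\{x-p+r,0\}^2,&d=1,\\ \sqrt{(x-p)^2+r^2},&d\ge2,\end{cases}$$

and let $\Gamma=\langle Ef(m_{u,u'})-Ef(\delta_u)\rangle$. We bound $\Gamma$ in two ways.

*The constraint makes $\Gamma$ small.* For $d=1$, the constraint gives $m_{u,u'}\le1-\delta_{u'}$. Hence $f(m_{u,u'})\le2r^2+2(\delta_{u'}-p)^2$.

For $d\ge2$, the function $f$ is $1$-Lipschitz, and $E|m_{u,u'}-\delta_{u'}|\le P(X_u\ne X_{u'})$. The terms $Ef(\delta_{u'})-Ef(\delta_u)$ telescope in the average, so $\Gamma\lesssim\eta\lesssim\Lambda$. In both cases,

$$\Gamma\lesssim\sqrt\tau\,\lambda. \tag{6}$$

*Nearby outputs make $\Gamma$ large.* Consider the $\ell^{D-1}$ sites $w=u+bz$ with $z\in\{0\}\times[0:\ell-1]^{D-1}$. They are written no earlier than $u$, and before $u'$. Call $(u,w)$ *good* if

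$$|m_{u,w}-p|\le r\qquad\text{and}\qquad P(X_u^*\ne X_w^*\mid\mathcal F_w)\le p/8 .$$

By Jensen's inequality,

$$E|m_{u,w}-p|\le E|m_{u,u'}-p|\le E|\delta_{u'}-p|+P(X_u^*\ne X_{u'}^*).$$

The average of the right side is $\lesssim\sqrt\Lambda\le\tau^{1/4}r$. Also, $\langle P(X_u^*\ne X_w^*)\rangle\lesssim\ell\eta\lesssim\tau^{1/\gamma}$. By Markov's inequality, for each $z$, the pair is good with average probability at least $\frac12$.

For a good pair, (5) gives

$$|\operatorname{Cov}(X_u,X_w\mid\mathcal F_w)|\ge p(1-p)-r-p/8\ge p/4 .$$

Write $m=m_{u,w}$, and let $\Delta$ be the increment (1) caused by $Y_w$. The conditional expected gain in $f$ is the mean of $f(m+\Delta)-f(m)-f'(m)\Delta$.

For $d=1$, this expression is at least $\max\{\Delta,0\}^2$, because $m\ge p-r$. By (1), its conditional mean is $\gtrsim s$.

For $d\ge2$, we have $f''\ge1/(12r)$ on $[p-2r,p+2r]$. The expression is therefore $\gtrsim\min\{\Delta^2/r,|\Delta|\}$. By (1), $|\Delta|\ge pA/4$ for both values of $Z$. The conditional mean is thus $\gtrsim G(r)\ge\lambda^D$.

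All other steps of the martingale have nonnegative expected gain. Summing over $z$ gives

$$\Gamma\gtrsim\begin{cases}\ell^{D-1}s\ge\lambda,&d=1,\\ \ell^{D-1}\lambda^D\ge\lambda,&d\ge2.\end{cases} \tag{7}$$

The constants in (6) and (7) do not depend on $\tau$, so the two bounds conflict for small $\tau$. ∎

## VI. Proof of Theorem III.2

### A. The Non-Causal Optimum

Consider the $q$-ary erasure channel on a finite graph, with sites numbered $1,\dots,N$ and $s=1-\epsilon$. Even with non-causal knowledge, the outputs are determined by the seed and the erasure pattern. The total mutual information is therefore

$$s\sum_vH(Y_v\mid\mathcal F_v,\ v\text{ unerased}).$$

The received symbols must obey the constraint. We maximize the sum over all conditional output laws with this property. Let $\mathcal N(v)$ be the set of neighbours of $v$, and let $B$ be the set of sites adjacent to a received $1$. Backward induction gives the upper bound $V_1(\emptyset)$, where $V_{N+1}=0$ and

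$$V_v(B)=\epsilon V_{v+1}(B)+s\log\Big((q-1)2^{V_{v+1}(B)}+\mathbb 1\{v\notin B\}\,2^{V_{v+1}(B\cup\mathcal N(v))}\Big). \tag{8}$$

The maximizing law is uniform on the symbols other than $1$. It gives the symbol $1$ probability $\delta_v=0$ if $v\in B$, and otherwise

$$\delta_v=\Big(1+(q-1)2^{V_{v+1}(B)-V_{v+1}(B\cup\mathcal N(v))}\Big)^{-1}.$$

By induction, each $V_v$ is nonincreasing in $B$. Hence $\delta_v\le1/q$.

For the rest of this section, $X_v$ denotes the indicator of the symbol $1$. When $X_v=0$, the encoder sends an independent uniform choice among the other symbols. Feedback attains the upper bound if it can arrange that $P(X_v=1\mid\mathcal F_v)$ equals the prescribed $\delta_v$.

### B. General Graphs

We use the rule of [5]. Let $\theta_v$ be the probability, given $\mathcal F_v$, that no earlier neighbour of $v$ carries a $1$. If none does, set $X_v=1$ with probability $c_v=\delta_v/\theta_v$, where $c_v=0$ if $\delta_v=0$. Otherwise, set $X_v=0$. We show by induction that $c_v\le c:=1/(2k)$, so that the rule is valid.

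Fix the outputs before $v$, and suppose $\delta_v>0$. Then no earlier neighbour of $v$ was received as $1$. The posterior weight of an input configuration consistent with the outputs is proportional to the product of the rule's transition probabilities.

Let $u$ be an erased earlier neighbour of $v$, and change $x_u$ from $1$ to $0$ in a configuration of positive weight. The factor at $u$ changes from $c_u$ to $1-c_u$. At most $k-1$ other factors change, each from $1$ to at least $1-c$. The weight is thus multiplied by at least $(1-c)^k/c\ge k$.

Given all the other inputs, $X_u=0$ therefore has probability at least $k/(k+1)$. By the chain rule, $\theta_v\ge(1+1/k)^{-k}\ge1/e$. Hence $c_v\le e/q\le c$, which proves part 2.

### C. The Planar Grid

For a site $v=(i,j)$, use the subscripts $\uparrow$, $\leftarrow$ and $\nearrow$ for the sites $(i-1,j)$, $(i,j-1)$ and $(i-1,j+1)$.

**Lemma VI.1.** *Take any binary-input memoryless channel, and prescribe each $\delta_v<1$ as a function of the earlier outputs. Let $a_v$ be the posterior probability of a $1$ computed from the prior $\delta_v$ and the single output $Y_v$. Set $X=\delta=a=0$ outside the array. Suppose that, along every history of the prescribed output law,*

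$$\delta_v\le(1-a_\leftarrow)\Big(1-\frac{a_\uparrow}{1-\delta_\nearrow}\Big)\qquad\text{for all }v. \tag{9}$$

*Then some raster feedback strategy has no adjacent $1$s and satisfies $P(X_v=1\mid\mathcal F_v)=\delta_v$.*

*Proof.* Let $\theta_v$ be the right side of (9) if $X_\nearrow=0$, and $1-a_\leftarrow$ if $X_\nearrow=1$. If $X_\uparrow=X_\leftarrow=0$ and $\delta_v>0$, set $X_v=1$ with probability $\delta_v/\theta_v$. Otherwise, set $X_v=0$.

Fix $v$ and the outputs before it, and assume the conclusion at the earlier sites. All the numbers $\delta_u$ and $a_u$ used so far are now fixed. The posterior law of the inputs up to $v$ is proportional to a product of transition probabilities and output likelihoods. We evaluate this product one anti-diagonal at a time, each from top to bottom. The sites up to $v$ meet every anti-diagonal in an initial segment.

We claim that if the inputs on one anti-diagonal are independent with means $a_u$, then the rule produces independent inputs with means $\delta_u$ on the next.

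Move down the new anti-diagonal, and let $u$ be the current site. Suppose that, given the entries already produced, $X_\uparrow=1$ has probability $0$ if $X_\nearrow=1$, and probability $a_\uparrow/(1-\delta_\nearrow)$ if $X_\nearrow=0$. This holds at the top site.

The input $X_\leftarrow$ has not yet been used, so it is independent of those entries and of $X_\uparrow$. Hence $X_\uparrow=X_\leftarrow=0$ has conditional probability $\theta_u$, and $X_u=1$ has conditional probability $\delta_u$.

Since $X_\leftarrow=1$ forces $X_u=0$, its conditional probability becomes $0$ if $X_u=1$, and $a_\leftarrow/(1-\delta_u)$ if $X_u=0$. This is the hypothesis at the next site, and the claim follows.

Multiplying by the likelihoods on the new anti-diagonal preserves independence, and replaces each $\delta_u$ by $a_u$. By induction, on reaching the anti-diagonal of $v$, the input $X_v$ has mean $\delta_v$ and is independent of the other entries there. The remaining factors involve only those other entries and later anti-diagonals. They leave the law of $X_v$ unchanged. ∎

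For part 1, let $q\ge3$ and take the $\delta_v\le\frac13$ of Section VI-A. We have $a_u\le\frac13$ unless $u$ was received as $1$. In that case $a_u=1$, and $\delta=0$ at the later neighbours of $u$. The right side of (9) is therefore always nonnegative. When $\delta_v>0$, it is at least $\frac23\cdot\frac12=\frac13$. So Lemma VI.1 applies, and $C^{\rm fb}=C^{\rm nc}$. For $q=2$, equality fails by part 3 of Corollary III.1.

For part 3, prescribe $\delta_v=\delta$. When $X_v=0$, draw the symbol independently from the capacity-achieving law conditioned on not being $1$. The hypothesis gives (9). Every input then has the capacity-achieving law given the past outputs, so the rate is the unconstrained capacity. ∎

## VII. Conclusions and Future Work

We determined, up to constant factors, the gap between $I(\frac1{d+1})$ and the capacity of a $(d,\infty)$-RLL constrained BMS channel written in raster order, in every dimension, with and without feedback. We also showed that on the planar $q$-ary hard-core erasure channel, feedback matches non-causal knowledge at all erasure probabilities exactly when $q\ge3$.

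The leading constants in Theorem III.1 remain open. We also do not know whether $C^{\rm fb}=C^{\rm nc}$ for the binary planar constraint at *small* erasure probabilities, as happens for $(2,\infty)$-RLL sequences [5]. Finally, the proof of Proposition III.1 relies on the large jumps of the posterior on the BEC. An adaptive writing order might improve the exponent on the BSC.

## Appendix A

We prove Proposition III.1. Let $\mathcal F_v$ denote the outputs received before the now random time at which $v$ is written. Lemma II.1 remains valid.

Put $\lambda_1=s^{\gamma/(D-1+\gamma)}$ and $\ell=\lceil4\lambda_1^{-1/\gamma}\rceil$. Suppose that $\Lambda\le\tau\lambda_1$ for a small $\tau$. Partition all but an $o(1)$ fraction of the box into translates of $b[0:\ell-1]^D$, and regard each translate as a grid graph.

An edge is *broken* if $X^*$ differs at its ends. An edge is *exposed* at a given time if exactly one end $u$ has been written, and $X_u=1$ has probability at least $\frac34$ given the outputs so far.

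*Few edges are ever exposed.* Condition on the outputs at the first exposure of an edge, and let $v$ be its unwritten end. The conditional probability that $X_v=1$ is the conditional mean of $\delta_v$.

For $d=1$, this probability is at most $\frac14$, so $(\delta_v-p)^2$ has conditional mean at least $\frac1{16}$. For $d\ge2$, if it is at least $\frac12$, then $(\delta_v-p)^2$ has conditional mean at least $\frac1{36}$. Otherwise, the edge is broken with conditional probability at least $\frac14$. By Lemma II.1,

$$n^{-D}\,E[\text{number of edges ever exposed}]\lesssim\Lambda\le\tau\lambda_1. \tag{10}$$

*Many edges are exposed.* Choose a grid uniformly, and then independent uniform sites $w,x,y$ in it. Join $w$ to $x$, and $x$ to $y$, by paths that correct one coordinate at a time. Each edge of the grid lies on either path with probability at most $\ell^{1-D}$. The probability that the paths contain a broken or ever-exposed edge is therefore $\lesssim\ell(\eta+\Lambda)\lesssim\sqrt\tau$.

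Let $\mathcal E$ be the event that some site on the path from $x$ to $y$, written no later than $w$, has $X^*\ne X_w^*$. This event implies a broken edge on one of the two paths. Call the triple *good* if:

- $x$ is written before $w$, and $y$ after $w$;
- $|\delta_w-p|\le p/2$ and $P(\mathcal E\mid\mathcal F_w)\le p/8$;
- no edge on the path from $x$ to $y$ is exposed before $w$ is written.

Goodness is determined by $\mathcal F_w$. The first condition has probability at least $\frac1{16}$, since the grid has at least four sites. By Markov's inequality, the others fail with probability $\lesssim\sqrt\tau$. For small $\tau$, the triple is thus good with probability at least $\frac1{32}$.

For a good triple, the path from $x$ to $y$ contains an edge with one end $u$ written no later than $w$, and the other end written after $w$. Let $j\in\{0,1\}$ be the value such that $X_w=j$ and $X_u^*=X_w^*$ together imply $X_u=1$.

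Given $\mathcal F_w$, the symbol $j$ is received at $w$ with probability at least $sp/2$. The erasure at $w$ is independent of $(X_u,X_w)$. When $j$ is received, the posterior probability of $X_u=0$ is therefore at most $(p/8)/(p/2)=\frac14$. The edge is then exposed for the first time.

If a fraction $g$ of the pairs $(x,y)$ is good for $w$, these pairs yield at least $g\ell^{D-1}$ distinct edges. Summing over $w$, the left side of (10) is $\gtrsim s\ell^{D-1}\ge\lambda_1$. This contradicts (10) for small $\tau$. ∎

## Appendix B

We prove Corollary III.1.

1. Only the feedback entries for $d\ge2$ need an argument. On the BEC, (2) reads $\lambda^D=s/(1+\sqrt\lambda)$, so $\lambda\asymp s^{1/D}$. For a general channel, Jensen's inequality gives

   $$\frac s{r+E[A^3]/s}\le G(r)\le\frac sr .$$

   Also, $\lambda\ge\lambda^D\ge s/2$. If $E[A^3]\lesssim s^{3/2}$, it follows that $\lambda^D\asymp s/\sqrt\lambda$, that is, $\lambda\asymp s^{1/(D+1/2)}$.

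   The BSC has $E[A^3]=s^{3/2}$. For the Gaussian channel with signal-to-noise ratio $\sigma$, we have $A=|\tanh(\sigma+\sqrt\sigma\,\zeta)|$, with $\zeta$ standard normal. If $\sigma\le1$, then $s\asymp\sigma$ and $E[A^3]\lesssim\sigma^{3/2}$. If $\sigma\ge1$, then $s\asymp1$.

2. For $d\ge2$, the bound $G(r)\le s/r$ gives $\lambda\le s^{1/(D+1/2)}$ on every channel. For all $d$, we therefore have $\lambda/\lambda_0\to0$ as $s\to0$, uniformly over BMS channels. Apply Theorem III.1.

3. With non-causal knowledge, send a fair bit at each unerased site whose earlier neighbours were all erased, and send $0$ elsewhere. This gives $C^{\rm nc}\ge s\epsilon^D\ge s-Ds^2$. By Theorem III.1, $s-C^{\rm fb}\gtrsim s^{1+2/(D+1)}$. For $D\ge2$ and small $s$, this gap exceeds $Ds^2$. Part 2 gives the other strict inequality. ∎
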